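\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Pop}{Pop}
\DeclareMathOperator{\Emp}{Emp}

\title{\textbf{From Population to Empirical Agnostic Weak Learning:\\ Tight Bounds via Label Noise}}
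\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic boosting by relabeling has been analyzed under two weak learning assumptions. The population assumption of Kalai and Kanade concerns labelings that are fixed before the data is drawn. The empirical assumption of Brukhim, Chen, Hazan and Moran concerns all labelings of a given sample. Brukhim et al.\ asked how the two are related.

We determine the sample size at which the first assumption yields the second. In the usual range of parameters, a population learner with $m_0$ examples and expected additive error $\eps_0$ can be efficiently converted to an empirical learner with additive error $\eps$ on a sample of size $O(\eps_0^2m_0^2/\eps^3)$. This is optimal up to a constant factor. On a smaller sample, a valid population learner can withhold all information from any booster that calls it subexponentially many times.
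\end{abstract}

\section{Introduction}

An agnostic booster starts from a learner that attains a $\gamma$ fraction of the best correlation in a class $\cH$, and builds one that attains nearly all of it. Kalai and Kanade~\cite{KK} and Feldman~\cite{Feldman} showed that a booster can do so by changing only the labels. The weak learner then has to work for just one distribution $\mu$ of unlabeled points.

Brukhim, Chen, Hazan and Moran~\cite{BCHM} derived both online and statistical boosters from a reduction to online convex optimization. Their statistical agnostic booster draws a single sample and relabels it in every round. Its analysis requires the weak learner to succeed on \emph{every labeling of that sample}. They left open how this requirement relates to that of Kalai and Kanade \cite[Section~3.2]{BCHM}. We answer their question with matching upper and lower bounds.

\paragraph{Why Do the Assumptions Differ?}
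A labeling chosen after the sample is drawn can carry information about the sample. The labels of some points may describe an accidental feature of the others. A weak learner that sees such an input can tell that it is not i.i.d., and then owes no guarantee. The booster can use a larger sample, in which accidental features are fainter. It can also add noise to the labels, which obscures the information but weakens the signal. We show that the right combination of the two is the best that an efficient booster can do.

\subsection{Main Results}

\paragraph{The Two Assumptions.}
Let $\cH\subseteq\{\pm1\}^\X$ be a class, let $\gamma\in(0,1]$ be the advantage, and put $\Z=\X\times\{\pm1\}$. Learners return functions $g:\X\to[-1,1]$, viewed as randomized classifiers. For $c:\X\to[-1,1]$, let $\mu_c$ be the law of $(x,a)\in\Z$ with $x\sim\mu$ and $\E[a\mid x]=c(x)$. In particular, $\mu_0$ has uniformly random labels. Write
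\[
\cor_c(g)=\E_{x\sim\mu}[g(x)c(x)],\qquad \gap_c(g)=\cor_c(g)-\gamma\sup_{h\in\cH}\cor_c(h).
\]
For a labeled sample $S=(\x,\y)$ of size $m$, let $\cor_S(g)=\frac1m\sum_ig(x_i)y_i$, and define $\gap_S$ in the same way.

\begin{definition}[Population Weak Learning]\label{def:pop}
An algorithm $\W$ is a $(\gamma,\eps_0,m_0)$-\textbf{population weak learner (PWL)} for $(\cH,\mu)$ \textbf{in expectation} if, for every $c:\X\to[-1,1]$, its output $g$ on $m_0$ independent examples from $\mu_c$ satisfies $\E[\gap_c(g)]\ge-\eps_0$. It is a PWL \textbf{with confidence} $p\in(0,\frac12]$ if instead $\Pr[\gap_c(g)\ge-\eps_0]\ge p$ for every $c$.
\end{definition}

The form in expectation is the one that \cite{BCHM} compares with. Guarantees that hold with a given probability are used in \cite{KK,GS}. We treat both.

\begin{definition}[Empirical Weak Learning, {\cite[Definition~7]{BCHM}}]\label{def:emp}
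An algorithm is a $(\gamma,\eps,m_1)$-\textbf{agnostic weak learner (AWL)} for $\cH$ with respect to $\x\in\X^m$ if, for every $\y\in\{\pm1\}^m$, its output $g$ on $m_1$ independent uniform draws from $S=(\x,\y)$ satisfies $\E[\gap_S(g)]\ge-\eps$.
\end{definition}

We let each draw come with its index in $[m]$, which a booster can always supply. Our algorithms use indices only to recognize repeated draws.

A \emph{converter} is a candidate for Definition~\ref{def:emp} that has oracle access to $\W$. It knows the numerical parameters, but has no other access to $\cH$ or $\mu$. It may call $\W$ on any inputs in $\Z^{m_0}$ and return any hypothesis. Memorizing the draws already gives correlation about $m_1/m$, so the meaningful range is $m_1\le\eps m$.

For learners in expectation we set $p=\eps$ throughout. Both theorems are stated in terms of
\[
D=\eps_0^2m_0\qquad\text{and}\qquad m^*=\frac{\eps_0^2m_0^2}{p\,\eps^2}.
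\]
One should think of $D$ as a dimension, since typically $\eps_0\approx\sqrt{d/m_0}$ for a class of VC dimension $d$. The letter $C$ denotes a sufficiently large universal constant.

\begin{theorem}[Conversion]\label{thm:upper}
Let $\cH$ have VC dimension $d$, and let $\W$ be a $(\gamma,\eps_0,m_0)$-PWL for $(\cH,\mu)$ of either kind. Suppose that $24\eps_0\le\eps\le\frac12$, that $D\ge\gamma^2d+\ln\frac1{p\eps}$, and that
\[
m\ge C\Bigl(m^*+\frac{m_0}{p}\ln\frac1\delta\Bigr).
\]
Then, with probability at least $1-\delta$ over $\x\sim\mu^m$, Algorithm~\ref{alg} is a $(\gamma,\eps,m_1)$-AWL with respect to $\x$. It makes $O(p^{-1}\ln\frac1\eps)$ calls to $\W$ and uses $m_1=O(m_0p^{-1}\ln\frac1\eps)$ draws, with $m_1\le\eps^2m$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $\eps_0\le\eps\le\gamma/16$, that $D\ge C\ln\frac1\eps$, and that $m_0\le m\le m^*/C$. Let $\cP$ be any procedure that receives a labeled sample of size $m$ over $\X=[0,1]$ and makes at most $\exp(D/(200\gamma^2))$ oracle calls. Then there are a distribution $\mu$, a class $\cH=\{h\}$, and a $(\gamma,\eps_0,m_0)$-PWL $\W$ of the prescribed kind with the following property. With probability at least $0.9$, the sample $\x\sim\mu^m$ has a labeling $S=(\x,\y)$ such that $\gamma\cor_S(h)\ge3\eps$ and:
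\begin{enumerate}
\item[(a)] with probability at least $1-\eps$, every call of $\cP$ to $\W$ returns the zero function;
\item[(b)] if $\cP$ is a converter with $m_1\le\eps m$ draws, its output $g$ has $\E[\cor_S(g)]<2\eps$. In particular, it is not a $(\gamma,\eps,m_1)$-AWL with respect to $\x$.
\end{enumerate}
\end{theorem}

In the common range of the two theorems, the optimal sample size is therefore
\[
\Theta\Bigl(\frac{\eps_0^2m_0^2}{\eps^3}\Bigr)\ \text{ in expectation},\qquad
\Theta\Bigl(\frac{\eps_0^2m_0^2}{\eps^2}\Bigr)\ \text{ with confidence }\tfrac12 .
\]
For example, preserving the additive error up to a constant factor takes $\Theta(m_0^2/\eps_0)$ points in the first case and $\Theta(m_0^2)$ in the second. If $\eps$ is a constant, $\Theta(Dm_0)$ points are needed in both.

\paragraph{Consequences for Boosting.}
After $T$ rounds with an AWL of additive error $\eps$, the booster of \cite[Algorithm~2 and Theorem~8]{BCHM} is within $\eps/\gamma+O(1/(\gamma\sqrt T))$ of the best empirical correlation. That booster relabels at random, so we prove Theorem~\ref{thm:upper} for all $\y\in[-1,1]^m$, where each draw of $x_i$ has an independent label of mean $y_i$. For a PWL in expectation, constant $\delta$, and parameters in the range of Theorem~\ref{thm:upper}, the resulting excess error on every labeling is
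\[
O\Bigl(\frac{\eps_0}{\gamma}+\frac1\gamma\Bigl(\frac{\eps_0^2m_0^2}{m}\Bigr)^{1/3}+\frac1{\gamma\sqrt T}\Bigr).
\]
Theorem~\ref{thm:lower}(a) shows that the middle term is necessary. It applies to every online convex optimizer, and to every other way of choosing the weak learner's inputs. When all weak hypotheses vanish, their randomized vote is a fair coin.

\paragraph{A Transfer Principle.}
Theorem~\ref{thm:upper} comes from a statement about arbitrary tests, Proposition~\ref{prop:transfer}. Suppose a test reads $N$ examples, and the $l$-th label has correlation $\rho_l\le\frac13$ with the true one. If the test accepts with probability $q$ under every population labeling, then it accepts with probability $\Omega(q)$ under every labeling of a typical sample of size $O(N(1+\sum_l\rho_l^2)/q)$. The main step is a coupling that moves the adversary's labels from the sample to the population, and leaves behind a sample with uniformly random labels.

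\subsection{Related Work}

The closest result is due to Blanc and Valiant~\cite{BV}, who resolved a question of \cite{BLMT}. They show that for tests reading $N$ random points of a sample, adversaries who see the sample are equivalent, up to error $\eps$, to adversaries who do not. For binary labels their sample size is $O(N^4/\eps^4)$. Used in place of Proposition~\ref{prop:transfer}, it would call for $m$ of order at least $m_0^4/\eps^4$ for learners in expectation. Their theorem covers general corruption models and needs no added noise. Ours uses the noise to obtain the optimal sample size, which can be far below $m_0^2$. Related sampling theorems are known for dense constraint satisfaction problems of fixed arity~\cite{AFKK}, with an optimal bound for Max-Cut~\cite{BK}. Separations between the two kinds of adversaries are known for mean testing~\cite{CHLLN} and support size estimation~\cite{BV}. These concern corruptions of the points, and do not give lower bounds for converters.

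The sample complexity of agnostic boosting with i.i.d.\ labeled data is studied in \cite{GS,CHPS,CHP}. These works do not ask a distribution-specific learner to handle all labelings of a sample. The distinction between succeeding for each target and succeeding for all targets at once also appears in the non-uniform covers of Hopkins et al.~\cite{HKLM}. Proposition~\ref{prop:exp} uses their idea of running a learner on all labelings.

Several of our tools have precedents. Lemma~\ref{lem:refresh} is a PAC-Bayes bound for $U$-statistics, in the manner of \cite{Catoni,RSS}. Lemma~\ref{lem:average} is a simple bound on permutation mixtures, which are studied in depth in~\cite{HN}. Lemma~\ref{lem:exchange} resembles the coupling of \cite{HRS}, which hides adaptively chosen smooth points among independent ones. Here the labels may depend on the whole sample, including later points. Weak learners designed to withhold a random target were used for lower bounds on parallel boosting in~\cite{KL}.

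\subsection{Organization}
Section~\ref{sec:upper} presents the converter and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:linear} treats the opposite implication, as well as converters with exponentially many calls.

\section{Empirical Weak Learning via Label Noise}\label{sec:upper}

Subsection~\ref{sec:transfer} describes the converter and proves the transfer principle. Subsection~\ref{sec:proofupper} applies the principle to a test that trains $\W$ and validates its output. All functions and suprema are assumed measurable.

\subsection{The Converter and the Transfer Principle}\label{sec:transfer}

The converter runs $\W$ on several noisy subsamples and keeps the best answer. Its parameters are
\[
\rho=\frac{8\eps_0}{\eps}\le\frac13,\qquad r=\Bigl\lceil\frac{10^4}{p}\ln\frac{16}\eps\Bigr\rceil,\qquad s=\Bigl\lceil\frac{C_1D}{\eps^2}\Bigr\rceil,
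\]
where $C_1$ is a large universal constant, chosen before $C$.

\begin{algorithm}[H]
\caption{Conversion with Noisy Subsamples}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,r$}
\STATE Make $2m_0$ draws from $S$ and keep the first $m_0$ with distinct indices. If there are too few, keep the first $m_0$ draws.
\STATE Flip each label independently with probability $(1-\rho)/2$.
\STATE Pass these examples to $\W$, and let $g_j$ be its answer.
\ENDFOR
\RETURN the $g_j$ with the largest correlation on $s$ further draws from $S$.
\end{algorithmic}
\end{algorithm}

\paragraph{Standard Inequalities.}
An average of $n$ independent $[-1,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$, and the same holds for sampling without replacement~\cite{Hoeffding}. The largest absolute deviation among $K$ such averages has expectation at most $\sqrt{2\ln(2K)/n}$. We also use the change of measure inequality
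\begin{equation}\label{eq:dv}
\E_P[\phi]\le\KL(P\|Q)+\ln\E_Q[e^{\phi}],
\end{equation}
and the bound $e^{-u}\le1-u/2$ for $u\in[0,1]$. Finally, if $P$ and $Q$ are laws of random signs with means $t$ and $t'$, then
\begin{equation}\label{eq:signs}
\KL(P\|Q)\le\chi^2(P\|Q)=\frac{(t-t')^2}{1-t'^2}.
\end{equation}

\paragraph{Noisy Tests.}
Fix $f:\Z^N\to[0,1]$ and $\rho_1,\dots,\rho_N\in[0,\frac13]$, and put $k=\sum_l\rho_l^2$. Let $\Pop(c)$ be the expectation of $f(z_1,\dots,z_N)$ for independent $z_l\sim\mu_{\rho_lc}$. Let $\Emp(\x,\y)$ be its expectation for $z_l=(x_{i_l},a_l)$, where $i_1,\dots,i_N$ are uniformly random distinct indices in $[m]$ and, given these, the $a_l$ are independent signs with means $\rho_ly_{i_l}$.

\begin{proposition}[Transfer Principle]\label{prop:transfer}
There is a universal constant $C_0$ such that the following holds. Suppose $\Pop(c)\ge q>0$ for all $c:\X\to[-1,1]$, and $m\ge C_0N(k+\ln\frac6\delta)/q$. Then, with probability at least $1-\delta$ over $\x\sim\mu^m$,
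\[
\Emp(\x,\y)\ge q/60\qquad\text{for all }\y\in[-1,1]^m.
\]
\end{proposition}

\begin{proof}
We pass from $\Pop$ to $\Emp$ through four intermediate experiments, using three lemmas that are proved afterwards. Since $\Emp$ is affine in each $y_i$, it suffices to treat $\y\in\{\pm1\}^m$. Put $M=\lfloor m/2\rfloor$ and $B=\lfloor M/N\rfloor$. For large $C_0$,
\begin{equation}\label{eq:small}
\frac{9k+\ln(6/\delta)}{B}\le\frac q{420}\qquad\text{and}\qquad\frac{5Nk}{M-1}\le\frac q6 .
\end{equation}

For two lists $\bnu,\bnu'$ of $M$ distributions on $\Z$, let $\Phi(\bnu,\bnu')$ be the expectation of $f(z_1,\dots,z_N)$ in the following experiment. Choose distinct $i_1,\dots,i_N\in[M]$ uniformly. Independently for each $l$, draw an example from $\nu_{i_l}$ with probability $\frac13$ and from $\nu'_{i_l}$ otherwise. Flip its label with probability $(1-3\rho_l)/2$, and call the result $z_l$. The value $\Phi$ depends only on the $M$ mixtures $\frac13\nu_i+\frac23\nu_i'$. Since the indices are distinct, it is affine in each mixture.

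As arguments of $\Phi$, a list of examples stands for the list of their point masses, a list of functions $\bc=(c_1,\dots,c_M)$ stands for $(\mu_{c_1},\dots,\mu_{c_M})$, and $\mu_0$ stands for $M$ copies of $\mu_0$.

\medskip\noindent\emph{Step 1.} By Lemma~\ref{lem:average} and \eqref{eq:small}, we have $\Phi(\bc,\mu_0)\ge q/3$ for every $\bc$.

\medskip\noindent\emph{Step 2.} Call $\w\in\Z^M$ \emph{good} if $\Phi(\bc,\w)\ge q/7$ for every $\bc$. Apply Lemma~\ref{lem:refresh} with all marginals equal to $\mu$. Since $\frac q6-\frac q{420}\ge\frac q7$, a random $\w\sim\mu_0^M$ is good with probability at least $1-\delta/6$.

\medskip\noindent\emph{Step 3.} Draw $\x'\sim\mu^M$, and let $S'$ be the labeling of $\x'$ that minimizes $\Phi(S',\mu_0)$. Let $\bc,\w$ be given by Lemma~\ref{lem:exchange}. Then
\[
\Phi(S',\mu_0)=\E[\Phi(\bc,\w)\mid S']\ge\frac q7\Pr[\w\text{ is good}\mid S'].
\]
By Markov's inequality, the last probability is at least $\frac12$ except with probability $\delta/3$. So, with probability at least $1-\delta/3$, every labeling $S'$ of $\x'$ has $\Phi(S',\mu_0)\ge q/14$.

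\medskip\noindent\emph{Step 4.} Draw a new $\w\sim\mu_0^M$, independent of $\x'$. Condition on $\x'$ and apply Lemma~\ref{lem:refresh}, with the point masses at the $x'_i$ as marginals. With probability at least $1-\delta/2$ over $(\x',\w)$,
\begin{equation}\label{eq:step4}
\Phi(S',\w)\ge\frac q{28}-\frac q{420}=\frac q{30}\qquad\text{for every labeling $S'$ of $\x'$.}
\end{equation}

\medskip\noindent\emph{Step 5.} Given $(\x,\y)$, choose a uniform permutation $\tau$ of $[m]$ and independent uniform signs $\sigma_i$. For $i\le M$, let $S'_i=(x_{\tau(i)},y_{\tau(i)})$ and $w_i=(x_{\tau(M+i)},\sigma_i)$. Then
\[
\Emp(\x,\y)=\E_{\tau,\sigma}[\Phi(S',\w)].
\]
Indeed, on the right the $N$ positions read uniformly random distinct indices in $[m]$, independently of which list each position uses. Given the indices, the labels are independent, and a position $l$ that reads $x_i$ has label mean $\frac13\cdot3\rho_ly_i$.

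When $\x\sim\mu^m$, the points of $S'$ and the list $\w$ are distributed as in Step~4, and the event \eqref{eq:step4} does not depend on $\y$. By Markov's inequality, with probability at least $1-\delta$ over $\x$ this event has probability at least $\frac12$ over $(\tau,\sigma)$. For such $\x$ we get $\Emp(\x,\y)\ge q/60$ for all $\y$.
\end{proof}

We turn to the three lemmas, beginning with the coupling.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $S'=((x_i,y_i))_{i\le M}$, where $(x_1,\dots,x_M)\sim\mu^M$ and each label is an arbitrary function of all the points. There are random lists $\bc$ and $\w$, jointly distributed with $S'$, such that $\w\sim\mu_0^M$ and
\[
\E[\Phi(\bc,\w)\mid S']=\Phi(S',\mu_0).
\]
\end{lemma}
\begin{proof}
We construct $(c_i,w_i)$ for $i=1,\dots,M$ in turn. The invariant before step $i$ is
\[
(w_1,\dots,w_{i-1},x_i,\dots,x_M)\sim\mu_0^{i-1}\times\mu^{M-i+1}.
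\]
Let $V_i=(w_1,\dots,w_{i-1},x_{i+1},\dots,x_M)$ and define $c_i(x)=\E[y_i\mid V_i,\,x_i=x]$. By the invariant, $x_i$ has law $\mu$ given $V_i$, so $(x_i,y_i)$ has law $\mu_{c_i}$ given $V_i$. Toss a fresh fair coin. On heads let $w_i=(x_i,y_i)$, and on tails let $w_i$ be a fresh draw from $\mu_{-c_i}$. Given $V_i$, the law of $w_i$ is $\frac12(\mu_{c_i}+\mu_{-c_i})=\mu_0$, which preserves the invariant.

Start from the mixtures that define $\Phi(S',\mu_0)$. At step $i$, replace the $i$-th one by $\frac13\mu_{c_i}+\frac23\delta_{w_i}$. Given $S'$ and all earlier steps, the function $c_i$ and the other $M-1$ mixtures are determined, and the new mixture has expectation
\[
\tfrac13\mu_{c_i}+\tfrac13\delta_{(x_i,y_i)}+\tfrac13\mu_{-c_i}=\tfrac13\delta_{(x_i,y_i)}+\tfrac23\mu_0 .
\]
This is the mixture it replaces. As $\Phi$ is affine in each mixture, its values form a martingale that starts at $\Phi(S',\mu_0)$ and ends at $\Phi(\bc,\w)$.
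\end{proof}

\begin{lemma}\label{lem:refresh}
Fix distributions $\lambda_1,\dots,\lambda_M$ on $\X$. With probability at least $1-\delta'$ over $\w\sim\mu_0^M$, every list $\bnu$ with $\X$-marginals $\lambda_1,\dots,\lambda_M$ satisfies
\[
\Phi(\bnu,\w)\ge\frac12\Phi(\bnu,\mu_0)-\frac{9k+\ln(1/\delta')}{B}.
\]
\end{lemma}
\begin{proof}
Let $\omega$ record the set $I\subseteq[N]$ of positions that use the first list, together with $(i_l,z_l)_{l\in I}$. Let $Q_{\bnu}$ be the law of $\omega$. Let $Q_0$ be its law when each $\nu_i$ has marginal $\lambda_i$ and uniform labels. The two laws differ only in the labels, whose conditional means under $Q_{\bnu}$ are at most $3\rho_l$ in absolute value. By \eqref{eq:signs}, $\KL(Q_{\bnu}\|Q_0)\le9k$.

Let $U_\omega(\w)$ be the expectation of $f$ given $\omega$, when the second list is $\w$, and let $u_\omega=\E_\w[U_\omega(\w)]$. Neither depends on $\bnu$, and
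\[
\Phi(\bnu,\w)=\E_{Q_{\bnu}}[U_\omega(\w)],\qquad\Phi(\bnu,\mu_0)=\E_{Q_{\bnu}}[u_\omega].
\]
Any ordering of the $M-|I|$ unused indices gives $B$ disjoint consecutive blocks of length $N-|I|$. Averaging over orderings expresses $BU_\omega(\w)$ as an average of sums of $B$ independent $[0,1]$-valued variables of mean $u_\omega$. By Jensen's inequality,
\[
\E_\w\bigl[e^{-BU_\omega(\w)}\bigr]\le(1-u_\omega/2)^B\le e^{-Bu_\omega/2}.
\]
Hence, by Markov's inequality, $\E_{Q_0}[e^{B(u_\omega/2-U_\omega(\w))}]\le1/\delta'$ with probability at least $1-\delta'$. On this event, \eqref{eq:dv} gives the claim for all $\bnu$ at once.
\end{proof}

\begin{lemma}\label{lem:average}
For every $\bc$, with $\bar c=\frac1M\sum_ic_i$, we have $\Phi(\bc,\mu_0)\ge\frac12\Pop(\bar c)-\frac{5Nk}{M-1}$.
\end{lemma}
\begin{proof}
Let $P$ be the law of $(z_1,\dots,z_N)$ in the experiment for $\Phi(\bc,\mu_0)$. Given the indices, the $z_l$ are independent with laws $\mu_{\rho_lc_{i_l}}$. The product $Q$ of the marginals of $P$ is thus the law that defines $\Pop(\bar c)$. The chain rule and data processing give
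\[
\KL(P\|Q)=\sum_lI(z_l;z_{<l})\le\sum_lI(i_l;z_{<l}).
\]
Fix $l$, and let $R_i$ be the law of $z_{<l}$ given $i_l=i$. By convexity, $I(i_l;z_{<l})\le\max_{i\ne j}\KL(R_i\|R_j)$. Couple the indices underlying $R_i$ and $R_j$ by transposing $i$ and $j$. They differ in at most one position, and in any given position with probability $1/(M-1)$. By joint convexity and \eqref{eq:signs},
\[
\KL(R_i\|R_j)\le\frac1{M-1}\sum_{l'<l}\frac{4\rho_{l'}^2}{1-\rho_{l'}^2}\le\frac{5k}{M-1}.
\]
Finally, \eqref{eq:dv} with $\phi=-f$ gives $\E_P[f]\ge\frac12\E_Q[f]-\KL(P\|Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

We define a test on $N=m_0+s$ examples $(x_l,a_l)$. The first $m_0$ positions have $\rho_l=\rho$, and the last $s$ have $\rho_l=\frac13$. The test runs $\W$ on the first $m_0$ examples to obtain $g$. With $\widehat\cor(g)=\frac3s\sum_{l>m_0}g(x_l)a_l$, it accepts if
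\[
\widehat\gap(g):=\widehat\cor(g)-\gamma\sup_{h\in\cH}\widehat\cor(h)\ge-\eps/2 .
\]
Let $f$ be the probability of acceptance over the randomness of $\W$. The test appears only in the analysis, so the supremum is never computed.

\medskip\noindent\textit{Population labelings.}
Fix $c$. The input of $\W$ is drawn from $\mu_{\rho c}$. We have $\gap_{\rho c}=\rho\gap_c$ and $\eps_0/\rho=\eps/8$. For a learner with confidence $p$, this gives $\gap_c(g)\ge-\eps/8$ with probability at least $p$. For a learner in expectation it gives $\E[\gap_c(g)]\ge-\eps/8$, and since $\gap_c\le2$,
\[
\Pr[\gap_c(g)\ge-\eps/4]\ge\frac{\eps/8}{2+\eps/4}\ge\frac{\eps}{18}.
\]
In both cases, $\gap_c(g)\ge-\eps/4$ with probability at least $p/18$.

The expected uniform deviation of a class of VC dimension $d$ on $s$ i.i.d.\ examples is $O(\sqrt{(d+1)/s})$. So, given $g$,
\[
\E\bigl|\widehat\gap(g)-\gap_c(g)\bigr|=O\Bigl(\sqrt{(1+\gamma^2d)/s}\Bigr),
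\]
which is at most $\eps/8$ for large $C_1$. The deviation is then at most $\eps/4$ with probability at least $\frac12$. Therefore $\Pop(c)\ge p/36$.

\medskip\noindent\textit{Transfer.}
We have $N=O(m_0)$ and $k=\rho^2m_0+s/9=O(D/\eps^2)$, so $N(k+1)/p=O(m^*)$. Proposition~\ref{prop:transfer} applies with $q=p/36$. With probability at least $1-\delta$ over $\x$, it gives $\Emp(\x,\y)\ge p/2160$ for all $\y\in[-1,1]^m$. Fix such an $\x$ and any $\y$, and let $h^*\in\cH$ maximize $\cor_S$.

\medskip\noindent\textit{Acceptance certifies the hypothesis.}
In the experiment for $\Emp(\x,\y)$, condition on the first $m_0$ positions and on $g$, and suppose $\gap_S(g)<-3\eps/4$. We have $\widehat\gap(g)\le\widehat\cor(g)-\gamma\widehat\cor(h^*)$. The last $s$ indices avoid the first $m_0$, so the right side has mean at most
\[
\gap_S(g)+4m_0/m<-5\eps/8 .
\]
Apply Hoeffding's inequality once to the choice of indices and once to the label noise. The test accepts with probability at most $2e^{-\Omega(s\eps^2)}$, which is at most $p/4320$ because $s\eps^2\ge C_1\ln(2/p)$. It follows that $\gap_S(g)\ge-3\eps/4$ with probability at least $p/4320$.

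\medskip\noindent\textit{Selection.}
In line~2 of Algorithm~\ref{alg}, the expected number of repeated draws is at most $4m_0^2/m$. So there are too few distinct indices with probability at most $4m_0/m\le\frac12$. Otherwise, by symmetry, $g_j$ is distributed as $g$ above. Each iteration thus independently attains $\gap_S(g_j)\ge-3\eps/4$ with probability at least $p/8640$, and all of them fail with probability at most $\eps/16$. Since $\ln(2r)=O(D)$, the last line loses at most $2\sqrt{2\ln(2r)/s}\le\eps/8$ in expectation. As $\gap_S\ge-2$, the output has expected gap at least
\[
-\frac{3\eps}4-2\cdot\frac\eps{16}-\frac\eps8=-\eps .
\]
The number of draws is $m_1=2rm_0+s=O(m_0p^{-1}\ln\frac1\eps)$. This is at most $\eps^2m$, because $\eps^2m\ge CDm_0/p$. \qed

\section{A Lower Bound for Black-Box Boosters}\label{sec:lower}

We construct a learner for a single hidden hypothesis $h$. The learner holds many noisy copies $g_u$ of $h$. If the labels are correlated with $h$ only through some $g_u$, then $g_u$ is a far better answer than the learner owes, and it is enough to return it rarely. The learner does so only when its input contains a rare \emph{key} for $u$. Each fixed $u$ has enough keys in the population. But a sample of size $m^*/C$ misses all the keys of some $u$, and we label it by that $g_u$.

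\subsection{The Weak Learner}

Assume the hypotheses of Theorem~\ref{thm:lower}, and set
\[
n=\Bigl\lfloor\frac{m_0}2\Bigr\rfloor,\qquad\alpha=\frac{4\eps}\gamma\le\frac14,\qquad t=\frac{\eps_0}{2\gamma},\qquad\Lambda=\frac{nt^2}{64\alpha^2}=\frac{n\eps_0^2}{4096\,\eps^2},\qquad K=\lfloor e^\Lambda\rfloor .
\]
Then $nt^2\ge D/(12\gamma^2)$ and $\Lambda\ge nt^2/4$, so both are large. Let $\pi=2\gamma\alpha=8\eps$ for a learner in expectation, and $\pi=3p/2$ for a learner with confidence $p$. In either case $\pi\le\min\{8p,\frac34\}$. Define $\beta$ by $(1-\beta)^n=1-\pi$.

\paragraph{The Distribution.}
A random \emph{record} has the following independent entries:
\begin{itemize}
\item a uniform sign $h$;
\item for each $u\in[K]$, a sign $\xi_u$ of mean $\alpha$;
\item for each $u\in[K]$, a key bit $\kappa_u$ that equals $1$ with probability $\beta$;
\item a uniform serial number in $[L]$, where $L=\lceil100m^2/\eps_0\rceil$.
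\end{itemize}
Put $g_u=h\xi_u$. A \emph{naming} assigns distinct points of $\X=[0,1]$ to the finitely many possible records. Given a naming, let $\mu$ be the law of the name of a random record. Then $h,\xi_u,g_u,\kappa_u$ are functions on the support of $\mu$. Extend $h$ and the $g_u$ by $1$ elsewhere, and let $\cH=\{h\}$.

\begin{algorithm}[H]
\caption{The Weak Learner $\W$, on Input $(x_l,a_l)_{l\le m_0}$}\label{alg:bad}
\begin{algorithmic}[1]
\STATE If some $x_l$ is outside the support of $\mu$, or $x_1,\dots,x_n$ are not distinct, return $0$.
\STATE Let $\hat h=\frac1n\sum_{l\le n}h(x_l)a_l$ and $\hat g_u=\frac1n\sum_{l\le n}g_u(x_l)a_l$. Let $v$ be the first maximizer of $\hat g_u$.
\STATE If $\hat h\le t$, return $0$.
\STATE If $2\alpha\hat g_v<\hat h$, return $h$.
\STATE If $\kappa_v(x_l)=1$ for some $n<l\le2n$, return $g_v$. Otherwise return $0$.
\end{algorithmic}
\end{algorithm}

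\begin{proposition}\label{prop:valid}
For every naming, Algorithm~\ref{alg:bad} is a $(\gamma,\eps_0,m_0)$-PWL of the prescribed kind.
\end{proposition}
\begin{proof}
Fix $c$. Put $\theta=\cor_c(h)$, $\Delta_0=|\hat h-\theta|$ and $\Delta=\max_u|\hat g_u-\cor_c(g_u)|$. Line~1 returns with probability at most $n^2/L\le\eps_0/100$. The first $n$ examples determine $v$ and the line at which $\W$ returns. If this is line~5, then $g_v$ is returned with conditional probability exactly $\pi$.

\medskip\noindent\textit{In expectation.}
Given the first $n$ examples, the expected correlation of the output is
\begin{align*}
0&\ge\gamma\theta-\gamma t-\Delta_0&&\text{in line 3,}\\
\theta&\ge\gamma\theta-\Delta_0&&\text{in line 4,}\\
2\gamma\alpha\cor_c(g_v)&\ge\gamma\hat h-2\gamma\alpha\Delta\ge\gamma\theta-\Delta_0-2\gamma\alpha\Delta&&\text{in line 5.}
\end{align*}
For line~4, note that $\hat h>0$, so a negative $\theta$ has $|\theta|\le\Delta_0$. Now $\gamma t=\eps_0/2$ and $\E[\Delta_0]\le n^{-1/2}\le\eps_0/8$. Also $\E[\Delta]\le\sqrt{4\Lambda/n}=t/(4\alpha)$, so $2\gamma\alpha\E[\Delta]\le\eps_0/4$. Together with line~1, the losses add up to less than $\eps_0$.

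\medskip\noindent\textit{With confidence $p$.}
Consider the event that line~1 does not return, $\Delta_0\le t$, and $\Delta\le t/(2\alpha)$. It fails with probability at most $\eps_0/100+2e^{-nt^2/2}+2Ke^{-8\Lambda}\le\frac13$. Suppose it holds. In line~3, $\gamma\theta\le2\gamma t=\eps_0$, so $0$ is an acceptable answer. In line~4, $\theta>0$, so $h$ is acceptable. In line~5,
\[
\cor_c(g_v)\ge\frac{\hat h-t}{2\alpha}\ge\gamma(\hat h-t)\ge\gamma\theta-\eps_0,
\]
so $g_v$ is acceptable. The learner succeeds with probability at least $\frac23\pi=p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Give the records independent uniform names in $[0,1]$, which are almost surely distinct. We show that the conclusion holds with probability at least $0.9$ over the naming and the sample together. Some fixed naming then satisfies the theorem, by averaging and Proposition~\ref{prop:valid}.

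\medskip\noindent\textit{The labeling.}
For each $u$ independently, the sample has no point with $\kappa_u=1$ with probability
\[
(1-\pi)^{m/n}\ge e^{-2\pi m/n}\ge e^{-16pm/n}\ge e^{-\Lambda/2}.
\]
The last step uses $m\le m^*/C$. So such a $u$ exists except with probability $\exp(-Ke^{-\Lambda/2})\le0.01$. Let $u^*$ be the first one, and set $y_i=g_{u^*}(x_i)$. The $m$ serial numbers are distinct except with probability $0.01$.

From now on, condition on the key bits and serial numbers of the sample, and assume that both events hold. The following variables are then mutually independent: the points $x_i$, which are uniform in $[0,1]$; the labels $y_i$, which are uniform signs; and the signs $\xi_u(x_i)$, which have mean $\alpha$. Moreover, $h(x_i)=y_i\xi_{u^*}(x_i)$. Given all of these, the names of the unsampled records are still uniform.

In particular, $\gamma\cor_S(h)$ has mean $4\eps$ and variance at most $1/m$. Since $m\eps^2\ge D$, it is at least $3\eps$ except with probability $1/D\le0.01$.

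\medskip\noindent\textit{All answers are zero.}
Run $\cP$ with a dummy oracle that always returns $0$. Its queries depend only on $(\x,\y)$ and its own randomness. Condition on these, fix one query, and consider how $\W$ would answer it.

A queried point outside the sample is almost surely outside the support of $\mu$. So we may assume that the query consists of sample points, and that its first $n$ points are distinct. Then $\hat g_{u^*}$ is determined, and $\hat h$ is an average of $n$ independent signs with expectation $\alpha\hat g_{u^*}$. Given also the values of $h$, each $\hat g_u$ with $u\ne u^*$ is such an average with expectation $\alpha\hat h$. Hence, except with probability $e^{-nt^2/8}+Ke^{-2\Lambda}\le2e^{-D/(96\gamma^2)}$,
\[
\hat h\le\alpha\hat g_{u^*}+\frac t2\qquad\text{and}\qquad\hat g_u\le\alpha\hat h+\frac t{4\alpha}\quad\text{for all }u\ne u^*.
\]
Assume these inequalities. If $\hat h\le t$, then line~3 returns $0$. If $\hat h>t$, they give
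\[
\hat g_{u^*}>\frac{\hat h}{2\alpha}\ge\hat g_u\qquad\text{for all }u\ne u^*.
\]
So $v=u^*$ and $\W$ reaches line~5. No sample point is a key for $u^*$, and the answer is again $0$.

The real run agrees with the dummy run until the first nonzero answer. Let $\zeta$ be the probability of such an answer over the randomness of $\cP$. A union bound over the queries gives
\[
\E[\zeta]\le2e^{-D/(200\gamma^2)}\le\eps/400 .
\]
So $\zeta\le\eps/4$ except with probability $0.01$. This proves (a).

\medskip\noindent\textit{Converters.}
Suppose $\cP$ sees only $m_1\le\eps m$ draws, whose indices we count as part of its randomness. Let $g^0$ be its output in the dummy run, and let $J$ be the set of indices that were not drawn. Put
\[
R=\E_{\cP}\Bigl|\frac1m\sum_{i\in J}g^0(x_i)y_i\Bigr| .
\]
Given $\x$ and everything that $\cP$ sees, the labels $(y_i)_{i\in J}$ are independent uniform signs. Thus $\E[R]\le m^{-1/2}\le\eps/\sqrt D$, and $R<\eps/2$ except with probability $0.01$. The output $g$ of the real run then satisfies
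\[
\E_\cP[\cor_S(g)]\le\frac{m_1}m+R+2\zeta<2\eps .
\]
This proves (b). The five exceptional events have total probability at most $0.05$. \qed

\section{Conversions with Linear Sample Size}\label{sec:linear}

Two further statements complete the comparison. First, the opposite implication costs very little once $m$ is large compared with $m_0$. The empirical assumption is therefore the stronger of the two.

\begin{proposition}\label{prop:converse}
Suppose that $\W$ is a $(\gamma,\eps_0,m_0)$-AWL with respect to $\x$ with probability at least $1-\delta$ over $\x\sim\mu^m$. Then one call to $\W$ yields a $(\gamma,\eps_0+2\delta+2m_0/m,m_0)$-PWL in expectation.
\end{proposition}

Second, Theorem~\ref{thm:lower} needs its bound on the number of calls. With exponentially many calls, the factor $D$ in $m^*=Dm_0/\eps^3$ can be replaced by a logarithm of the size of the class. The class in Theorem~\ref{thm:lower} has one element, so the obstacle there is computational.

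\begin{proposition}\label{prop:exp}
Let $\cH$ be finite, let $\W$ be a $(\gamma,\eps_0,m_0)$-PWL in expectation, and let $24\eps_0\le\eps\le\frac12$. Put $\ell=\ln\frac{|\cH|}{\eps\delta}$ and suppose $m\ge C\ell m_0/\eps^3$. There is a converter with $O(2^{m_0}\ell/\eps^2)$ calls and $m_1\le\eps m$ draws that is a $(\gamma,\eps,m_1)$-AWL with respect to $\x$, with probability at least $1-\delta$ over $\x\sim\mu^m$.
\end{proposition}

Both proofs appear in the Appendix.

\section{Discussion}

We have determined, up to a constant factor, the sample size at which a population weak learner can be efficiently turned into an empirical one. This settles how far the statistical agnostic booster of \cite{BCHM}, with its guarantee for every labeling, extends to the population assumption. The lower bound concerns black-box procedures that have no other source of points from $\mu$. We have not determined the optimal sample size when $\eps/\eps_0$ tends to $1$, or when the number of calls lies between the bounds of Theorem~\ref{thm:lower} and Proposition~\ref{prop:exp}.

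\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:converse}}

Given $m_0$ examples from $\mu_c$, draw $m_0$ independent uniform indices in $[m]$. Assign a separate input example to each distinct index, and run $\W$ on the resulting sequence. Its output $g$ is distributed as if we had drawn $S\sim\mu_c^m$ and run $\W$ on $m_0$ draws from $S$. In that experiment the examples that were not drawn are independent of $g$. Therefore
\[
\E[\cor_c(g)]+\frac{2m_0}m\ge\E[\cor_S(g)]\ge\gamma\,\E\Bigl[\sup_{h\in\cH}\cor_S(h)\Bigr]-\eps_0-2\delta .
\]
The expected supremum is at least $\sup_{h\in\cH}\cor_c(h)$. \qed

\subsection*{Proof of Proposition~\ref{prop:exp}}

\textit{The converter.}
Let $T=\lceil C_2\ell/\eps^2\rceil$, where $C_2$ is a large constant chosen before $C$. Make $2Tm_0$ draws and keep the first $Tm_0$ distinct indices. This fails with probability at most $4Tm_0/m\le\eps/16$, in which case return $0$. Otherwise split the points into $T$ blocks of size $m_0$, and run $\W$ on every labeling of every block. Return the answer with the largest correlation on $Tm_0$ further draws. This uses $3Tm_0\le\eps m$ draws, and the selection loses at most $2\sqrt{2\ln(4T)/T}\le\eps/8$ in expectation.

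Say that the answers \emph{cover} $h$ if some average $\bar g$ of them has $\frac1m\sum_i|\bar g(x_i)-\gamma h(x_i)|\le\eps/2$. This event does not depend on $\y$. If all of $\cH$ is covered, then for every $\y$ some answer has $\gap_S\ge-\eps/2$.

\medskip\noindent\textit{Covering one hypothesis.}
Fix $h$ and the chosen indices, and let $\x$ be random. We follow the reduction to online gradient descent of \cite{BCHM}. Start with $c_1=0$. Label block $j$ at random according to $c_j$, and let $g_j$ be the recorded answer for that labeling. Let $c_{j+1}$ be $c_j-(g_j-\gamma h)/(2\sqrt T)$, clipped pointwise to $[-1,1]$. At each $x$ this is online gradient descent with regret at most $2\sqrt T$. Integrating over $x$, the average $\bar g$ of the $g_j$ satisfies
\[
\E_{x\sim\mu}|\bar g(x)-\gamma h(x)|\le\frac2{\sqrt T}-\frac1T\sum_{j=1}^T\bigl(\cor_{c_j}(g_j)-\gamma\cor_{c_j}(h)\bigr).
\]
Block $j$ is independent of the earlier steps, so each summand has conditional mean at least $-\eps_0$. By Azuma's inequality, the left side is at most $\eps/4$ except with probability $e^{-\Omega(T\eps^2)}$.

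There are at least $T$ points outside the blocks, and they are independent of $\bar g$. By Hoeffding's inequality, their average of $|\bar g-\gamma h|$ exceeds its mean by at most $\eps/8$, except with probability $e^{-\Omega(T\eps^2)}$. The points inside the blocks contribute at most $2Tm_0/m\le\eps/8$. So $h$ is covered except with probability $2e^{-\Omega(T\eps^2)}\le\eps\delta/(16|\cH|)$.

\medskip\noindent\textit{Conclusion.}
Take a union bound over $\cH$ and apply Markov's inequality. With probability at least $1-\delta$ over $\x$, the answers fail to cover $\cH$ with probability at most $\eps/16$. For such $\x$ and every $\y$, the expected gap is at least $-\frac\eps2-2(\frac\eps{16}+\frac\eps{16})-\frac\eps8\ge-\eps$. \qed

\end{document}
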